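\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tP}{\widetilde P}
\newcommand{\tx}{\widetilde x}
\newcommand{\WF}{\widehat P_{\mathrm{WF}}}
\newcommand{\AF}{\widehat P_{\mathrm{A}}}
\newcommand{\Trim}{\mathcal T_\alpha}
\newcommand{\Gcov}{\mathcal G_{\mathrm{cov}}(\sigma)}

\title{\textbf{Wasserstein Filtering under Arbitrary Contamination:\\
Exact Bias and the Minimax Rate up to the Breakdown Point}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein Filtering (WF) estimates a distribution by the subsample that is farthest, in Wasserstein-1 distance, from the contaminated sample. Xu, Chen and Huang proved it minimax optimal in bounded dimension, under a contamination model which assumes that the filter rejects distant outliers. We show that this assumption is unnecessary. On any Polish space, and against any adversary who alters a fraction $\alpha<1/2$ of the data, the bias of WF is at most $(3-2\alpha)/(1-2\alpha)$ times the resilience of the clean law. The constant is exact for $\alpha\le 1-1/\sqrt2$, and for Huber contamination we find the exact constant at every level. We then determine the finite-sample minimax risk under bounded covariance, up to universal constants, for every sample size, every dimension and every $\alpha<1/2$, with or without additional local perturbations. A filter that runs in nearly linear time, and whose only parameter is $\alpha$, attains this risk.
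\end{abstract}

\section{Introduction}

Suppose that $x_1,\dots,x_n$ are drawn independently from an unknown law $P^*$, and that an adversary who has seen them overwrites $\alpha n$ of them. Write $P_n$ for the empirical measure of the clean sample and $\tP_n$ for that of the observed sample $\tx_1,\dots,\tx_n$. The task is to estimate $P^*$ from $\tP_n$ in the Wasserstein distance $W_1$.

\citet{XCH} proposed to keep the $(1-\alpha)n$ observations whose empirical measure is farthest from $\tP_n$. Their main result, Theorem 4, says that this estimator attains the minimax rate $\sigma\sqrt{d\alpha}+\sigma\sqrt d\,n^{-1/d}$ over the class $\Gcov$ of laws on $\R^d$ with covariance at most $\sigma^2I$.

That theorem is restricted in several ways. The adversary must obey the Far Exclusion and Local Projection (FELP) model, which postulates that the WF objective prefers a subset free of distant outliers. The parameters must satisfy $\alpha\ge\alpha_0>0$ and $d\lesssim1/\alpha$, so that the rate is of constant order $\sigma$. The lower bound needs a further hypothesis, their Condition 1. Finally, the theorem concerns a global maximizer, whereas the algorithmic guarantee concerns stationary points. This leaves the following question.

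\begin{quote}\itshape
How large can the error of WF be when the adversary is unrestricted? For given $n$, $d$ and $\alpha<1/2$, what is the smallest error of any estimator, and can a fast filter attain it?
\end{quote}

\subsection{Key Contributions}

\begin{enumerate}
\item \emph{WF needs no contamination structure.} We prove an oracle inequality for WF on every Polish space. It gives population and finite-sample bounds against arbitrary adversaries (Theorems \ref{thm:pop} and \ref{thm:emp}). We identify the exact worst-case bias in the ranges stated in the abstract. We also show that the same filter built on $W_p$ has unbounded bias for every $p>1$ (Theorem \ref{thm:sharp}).

\item \emph{The minimax rate in all regimes.} Allow the adversary also to move the remaining points by a total of $n\eta$. Theorem \ref{thm:minimax} shows that the minimax risk over $\Gcov$ is, up to universal constants,
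\begin{equation}\label{eq:rate}
\Psi=\sigma\left(r_{n,d}+\sqrt{d\alpha}+\sqrt{\frac{\alpha}{1-2\alpha}}+\frac{\sqrt{d/n}}{1-2\alpha}\right)+\frac{\eta}{1-2\alpha},
\end{equation}
where
\[
r_{n,1}=\sqrt{\frac{\log(en)}{n}},\qquad r_{n,2}=\frac{\log(en)}{\sqrt n},\qquad r_{n,d}=\sqrt d\,n^{-1/d}\quad(d\ge3).
\]

\item \emph{A nearly linear-time optimal filter.} A sample selection rule that knows neither $\sigma$ nor $\eta$ attains \eqref{eq:rate} for every $\alpha<1/2$ (Theorem \ref{thm:alg}). Comparing objective values with this rule also gives a statistical guarantee for any heuristic solver of the WF problem.
\end{enumerate}

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

\subsection{Related Work}

Contamination models and their minimax analysis go back to \citet{Huber} and \citet{DL}. Resilience was introduced by \citet{SCV} and generalized by \citet{ZJS}. Their arguments show that choosing the most resilient subsample gives an error of the order of the resilience. That criterion is itself a maximum over subsamples, whereas the WF criterion is a single transport cost.

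For Wasserstein loss, \citet{NCG} analyze minimum distance estimation over a known class. Their work gives the first two terms of \eqref{eq:rate} when $d\ge3$ and $\alpha$ is bounded away from $1/2$, without an efficient algorithm. \citet{NGS} study the model with local perturbations. For $\sigma=1$ they obtain error $O(\sqrt{d\alpha}+\eta+W_1(P_n,P^*))$ in polynomial time, with probability $2/3$. They require $\alpha$ below a small constant and $n\gtrsim d\log(d)/\alpha$, and their algorithm uses the scale and $\eta$. They leave the breakdown point and the tight finite-sample risk open, and we settle both for $W_1$. \citet{PP} treat stable laws and a stronger local adversary, again for small $\alpha$. These two papers also cover sliced losses, which we do not.

The regime $\alpha\to1/2$ has been studied for mean estimation. \citet{CSS} attain the optimal error $\sigma\sqrt{\alpha/(1-2\alpha)}$ for large $n$ by sum-of-squares methods. \citet{PN} find the finite-sample rate for Gaussian data, where the sampling term is $\sigma\sqrt{d/(n(1-2\alpha))}$. We adapt their posterior symmetrization to heavy-tailed mixtures, which produces the larger fourth term of \eqref{eq:rate}.

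Without contamination, \citet{Lei} bounds the error of $P_n$ under a second moment by $n^{-1/2}(\log n)^d$ for $d=1,2$. For $d=1$ the exact worst-case order of the error of $P_n$ is due to \citet{Tran}. We obtain the order for $d=2$, and lower bounds for all estimators in both cases.

\section{Methodology}

\subsection{Estimator}

Let $(\mathcal X,\mathsf d)$ be a Polish metric space. All probability measures below have a finite first moment. By Kantorovich--Rubinstein duality,
\[
W_1(\mu,\nu)=\|\mu-\nu\|_{\mathrm{KR}},\qquad \|\xi\|_{\mathrm{KR}}=\sup_{\operatorname{Lip}(f)\le1}\int f\,d\xi,
\]
and $\|\cdot\|_{\mathrm{KR}}$ is a norm on signed measures of total mass zero. On $\R^d$ we use the Euclidean norm $\|\cdot\|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Throughout, $0\le\alpha<1/2$.

The set of \emph{trimmings} of $P$, in the terminology of \citet{ABCM}, is
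\[
\Trim(P)=\{Q\text{ a probability measure}:(1-\alpha)Q\le P\}.
\]
It is compact in $W_1$. Given an observed measure $\tP$, the WF estimator is any
\[
\WF\in\operatorname*{argmax}_{Q\in\Trim(\tP)}W_1(\tP,Q).
\]
For samples we take $\alpha n$ to be an integer. The objective is convex, and every extreme point of $\Trim(\tP_n)$ is the empirical measure of $(1-\alpha)n$ observations. The definition therefore covers both the subset estimator of \citet{XCH} and its convex relaxation.

\subsection{Algorithm}

By duality, WF maximizes $\int f\,d(\tP_n-Q)$ jointly over $f$ and $Q$. The following rule maximizes over $Q$ for the single potential $f=\|\cdot-z\|$. The anchor $z$ is chosen by a small tournament.

\begin{alg}[Anchored Filter]\label{alg:anchor}
The input is $\tx_1,\dots,\tx_n\in\R^d$ and $\alpha$.
\begin{enumerate}
\item Form a list $\mathcal C$ consisting of a coordinatewise median of the data and $\lceil4\log n\rceil$ observations drawn independently and uniformly.
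\item Say that $u$ \emph{beats} $w$ if $\|\tx_i-u\|\le\|\tx_i-w\|$ for at least $n/2$ indices $i$. Let $z$ be a member of $\mathcal C$ that beats the largest number of members of $\mathcal C$.
\item Return the empirical measure $\AF$ of the $(1-\alpha)n$ observations nearest to $z$.
\end{enumerate}
Ties are broken lexicographically.
\end{alg}

The ingredients are familiar. Discarding points far from a robust center is a standard first step in robust mean estimation \citep{LRV}. Majority comparisons of this kind are used by \citet{LM} and \citet{PN}. The point here is that $O(\log n)$ candidates give the optimal $W_1$ error all the way to the breakdown point.

\section{Theoretical Properties}

\subsection{Convergence of the Estimator}

\begin{dfn}[Resilience; \citealp{SCV,NCG}]
The resilience of $P$ at level $\alpha$ is $\rho_\alpha(P)=\sup_{Q\in\Trim(P)}W_1(Q,P)$.
\end{dfn}

Every $P\in\Gcov$ has $\rho_\alpha(P)\le\sigma\sqrt{2d\alpha}$; see Lemma \ref{lem:basic}(c). If $P$ is also Gaussian, the same lemma and the Gaussian Poincar\'e inequality give the dimension-free bound $\sigma\sqrt{2\alpha}$.

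\subsubsection{Population Setting}

\begin{thm}[Oracle Inequality and Population Risk]\label{thm:pop}
Let $\widehat P\in\Trim(\tP)$, let $\varepsilon\ge0$, and let $Q$ be a probability measure with $W_1(\tP,\widehat P)\ge W_1(\tP,Q)-\varepsilon$. Then, for every probability measure $\mu$,
\begin{equation}\label{eq:oracle}
W_1(\widehat P,\mu)\le\frac{2(1-\alpha)\rho_\alpha(\mu)+W_1(Q,\mu)+\varepsilon}{1-2\alpha}.
\end{equation}
In particular,
\begin{align}
W_1(\WF,P^*)&\le\frac{2-2\alpha}{1-2\alpha}\,\rho_\alpha(P^*)&&\text{if }\tP\ge(1-\alpha)P^*\text{ (Huber contamination)},\label{eq:huber}\\
W_1(\WF,P^*)&\le\frac{3-2\alpha}{1-2\alpha}\,\rho_\alpha(P^*)&&\text{if }\|\tP-P^*\|_{\mathrm{TV}}\le\alpha.\label{eq:tv}
\end{align}
\end{thm}

The mechanism is as follows. An outlier of mass $t$ at a large distance $L$ contributes about $tL$ to the objective if it is discarded. If it is kept, renormalization makes it contribute about $tL\alpha/(1-\alpha)$. Discarding it is better precisely when $\alpha<1/2$.

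To assess the constants, define the population minimax risk
\[
\mathcal R_\infty(\alpha,\rho)=\inf_T\sup\big\{W_1(T(\tP),P^*):\rho_\alpha(P^*)\le\rho,\ \|\tP-P^*\|_{\mathrm{TV}}\le\alpha\big\}.
\]

\begin{thm}[Exact Bias and Population Optimality]\label{thm:sharp}
Let $\mathcal X=\R^d$ with $d\ge1$, and let $0<\alpha<1/2$.
\begin{enumerate}
\item[(i)] The constant in \eqref{eq:huber} cannot be reduced. If $\alpha\le1-1/\sqrt2$, neither can the constant in \eqref{eq:tv}.
\item[(ii)] For all $\rho>0$, $\frac{3-2\alpha}{1-2\alpha}\rho\le\frac72\mathcal R_\infty(\alpha,\rho)$. If $\alpha\le1/4$, the factor $\frac72$ can be replaced by $\frac53$.
\item[(iii)] Let $p>1$. There is a two-point law $P^*$ for which the maximizer of $W_p(\tP,\cdot)$ over $\Trim(\tP)$ has unbounded $W_1$ error as $\tP$ ranges over the Huber contaminations of $P^*$.
\end{enumerate}
\end{thm}

Part (iii) has practical relevance, because the image experiments of \citet{XCH} use $p=2$.

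\subsubsection{Empirical Setting}

\begin{dfn}[Global and Local Contamination; \citealp{NGS}]
Let $\eta\ge0$. The observed sample is an $(\alpha,\eta)$-contamination of the clean sample if there is a set $I\subseteq[n]$ with $|I|=(1-\alpha)n$ and $\sum_{i\in I}\mathsf d(\tx_i,x_i)\le n\eta$. The adversary may use $P^*$, the clean sample and its own randomness.
\end{dfn}

The case $\eta=0$ is the unrestricted model of Section 1. It contains the empirical FELP model.

\begin{thm}[Empirical Risk of WF]\label{thm:emp}
On any Polish space, every $(\alpha,\eta)$-contamination of every sample satisfies
\[
W_1(\WF,P^*)\le\frac{3-2\alpha}{1-2\alpha}\,\rho_\alpha(P^*)+\frac{W_1(P_n,P^*)+\eta}{(1-\alpha)(1-2\alpha)}.
\]
\end{thm}

The corresponding bound under FELP has no factor $1/(1-2\alpha)$. By Theorem \ref{thm:sharp}(ii), no estimator can avoid this factor in a resilience bound once the adversary is unrestricted.

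Now let $\mathcal X=\R^d$ and define
\[
\mathcal R_n(\alpha,\eta,\sigma)=\inf_T\ \sup_{P^*\in\Gcov}\ \sup_{(\alpha,\eta)\text{-adversaries}}\E\,W_1(T(\tP_n),P^*).
\]
The estimator $T$ may depend on all parameters and may use independent randomness.

\begin{thm}[Minimax Rate]\label{thm:minimax}
For all $n,d\ge1$, $\sigma>0$, $\eta\ge0$ and $\alpha\in[0,1/2)$ with $\alpha n$ an integer,
\[
\mathcal R_n(\alpha,\eta,\sigma)\asymp\Psi,
\]
where $\Psi$ is given by \eqref{eq:rate}. The worst-case risk of $\WF$ is at most a universal multiple of $(\sigma r_{n,d}+\sigma\sqrt{d\alpha}+\eta)/(1-2\alpha)$. Thus WF is minimax optimal, in every dimension, whenever $\alpha$ is bounded away from $1/2$.
\end{thm}

No lower bound on $\alpha$, bound on $d$ or auxiliary condition is imposed. For $d\le2$, the theorem shows that the expression $n^{-1/d}$ does not remain correct as $\alpha\to0$.

Near the breakdown point, put $k=n-2\alpha n$ and take $\eta=0$. For $\alpha\ge1/4$ the rate becomes
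\[
\sigma\Big(\sqrt d+\sqrt{n/k}+\sqrt{dn}/k\Big).
\]
In the large-sample limit, the cost of the dimension and the cost of approaching $1/2$ are therefore additive. The last term dominates when $k\ll\min\{d,\sqrt n\}$. WF itself need not be optimal over $\Gcov$ as $\alpha\to1/2$: in the one-dimensional example proving Theorem \ref{thm:sharp}(i), its bias has order $\sigma/(1-2\alpha)$. The anchored filter removes this loss.

\subsection{Convergence of the Algorithm}

\begin{thm}[Optimality of the Anchored Filter]\label{thm:alg}
Algorithm \ref{alg:anchor} uses $O(n(d+\log n)\log(en))$ arithmetic operations. For every $P^*\in\Gcov$ and every $(\alpha,\eta)$-adversary,
\[
\E\,W_1(\AF,P^*)\lesssim\Psi.
\]
Moreover, any $\widehat P\in\Trim(\tP_n)$ with $W_1(\tP_n,\widehat P)\ge W_1(\tP_n,\AF)-\varepsilon$ satisfies
\[
\E\,W_1(\widehat P,P^*)\lesssim\frac{\Psi+\varepsilon}{1-2\alpha}.
\]
\end{thm}

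One may therefore run any of the solvers of \citet{XCH}, with any tuning parameters, add $\AF$ to the resulting subsamples, and keep the one with the largest WF objective. For $\alpha$ bounded away from $1/2$, the result is minimax optimal whether or not a solver has found the global maximum.

\section{Conclusion}

The robustness of Wasserstein Filtering follows from the geometry of $W_1$ and requires no model for the outliers. Under bounded covariance, the minimax risk is given by \eqref{eq:rate} throughout the parameter range, and it is attained in nearly linear time.

We leave two questions open. The first is the exact constant in \eqref{eq:tv} for $\alpha>1-1/\sqrt2$. The second is whether a polynomial-time estimator can match Theorem \ref{thm:emp}, up to constants, for every $P^*$ on every metric space.

\appendix
\bigskip
\noindent\textbf{\Large Supplementary Material}

\section{Proofs for Section 3}

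\subsection{Convergence of the Estimator}

\subsubsection{Population Setting}

Theorems \ref{thm:pop} and \ref{thm:emp} reduce to the triangle inequality when $\alpha=0$, so in the next two lemmas we take $\alpha>0$. Write $\beta=\alpha/(1-\alpha)$.

\begin{lem}[Basic Properties of Trimmings]\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] If $P=(1-\alpha)P_1+\alpha P_2$, then every probability measure $\mu$ is a mixture $\mu=(1-\alpha)\mu_1+\alpha\mu_2$ with
\[
(1-\alpha)W_1(P_1,\mu_1)+\alpha W_1(P_2,\mu_2)\le W_1(P,\mu).
\]
\item[(b)] If $\mu\in\Trim(P)$, then $(1-\alpha)\rho_\alpha(\mu)\le\rho_\alpha(P)$.
\item[(c)] We have $\rho_\alpha(P)^2\le\beta\sup_{\operatorname{Lip}(f)\le1}\operatorname{Var}_P(f)$. For $P\in\Gcov$ this is at most $2\alpha d\sigma^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\pi$ be an optimal coupling of $P$ and $\mu$, and let $g_j=dP_j/dP$. The probability measure $\pi_j(dx,dy)=g_j(x)\pi(dx,dy)$ has first marginal $P_j$. Let $\mu_j$ be its second marginal. Both claims follow from $\pi=(1-\alpha)\pi_1+\alpha\pi_2$.

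(b) Write $P=(1-\alpha)\mu+\alpha D$. If $\nu\in\Trim(\mu)$, then $(1-\alpha)\nu+\alpha D$ belongs to $\Trim(P)$. Its distance from $P$ is $(1-\alpha)W_1(\nu,\mu)$.

(c) For $Q\in\Trim(P)$, the density $g=dQ/dP$ has mean $1$ and lies in $[0,1/(1-\alpha)]$. Hence $\operatorname{Var}_P(g)\le\beta$. Apply Cauchy--Schwarz to $\int f\,d(Q-P)=\operatorname{Cov}_P(f,g)$. Finally, $\operatorname{Var}_P(f)\le\E\|X-\E X\|^2\le d\sigma^2$ when $X\sim P\in\Gcov$.
\end{proof}

The next inequality is the key step.

\begin{lem}[Reverse Triangle Inequality]\label{lem:reverse}
For every $K\in\Trim(\tP)$ and every probability measure $\mu$,
\[
W_1(\tP,K)+(1-2\alpha)W_1(K,\mu)\le W_1(\tP,\mu)+2(1-\alpha)\rho_\alpha(\mu).
\]
\end{lem}

\begin{proof}
Write $\tP=(1-\alpha)K+\alpha R$. Lemma \ref{lem:basic}(a) gives $\mu=(1-\alpha)\mu_1+\alpha\mu_2$ with
\begin{equation}\label{eq:split}
(1-\alpha)W_1(K,\mu_1)+\alpha W_1(R,\mu_2)\le W_1(\tP,\mu).
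\end{equation}
Since $\alpha(\mu_2-\mu)=(1-\alpha)(\mu-\mu_1)$ and $\mu_1\in\Trim(\mu)$,
\[
\alpha W_1(\mu_2,\mu)=(1-\alpha)W_1(\mu_1,\mu)\le(1-\alpha)\rho_\alpha(\mu).
\]
Using $\tP-K=\alpha(R-K)$ and the triangle inequality, we obtain
\begin{align*}
W_1(\tP,K)&\le\alpha W_1(R,\mu_2)+(1-\alpha)\rho_\alpha(\mu)+\alpha W_1(\mu,K),\\
(1-\alpha)W_1(K,\mu)&\le(1-\alpha)W_1(K,\mu_1)+(1-\alpha)\rho_\alpha(\mu).
\end{align*}
Add the two lines and apply \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pop}]
The hypothesis gives $W_1(\tP,\mu)-W_1(\tP,\widehat P)\le W_1(Q,\mu)+\varepsilon$. So \eqref{eq:oracle} follows from Lemma \ref{lem:reverse} with $K=\widehat P$.

For $\widehat P=\WF$ we may take $\varepsilon=0$ and any $Q\in\Trim(\tP)$. Under Huber contamination, the choice $Q=\mu=P^*$ gives \eqref{eq:huber}.

If $\|\tP-P^*\|_{\mathrm{TV}}\le\alpha$, the measure $\tP\wedge P^*$ has mass at least $1-\alpha$. Its normalization $\mu$ lies in $\Trim(\tP)\cap\Trim(P^*)$. Taking $Q=\mu$ and using Lemma \ref{lem:basic}(b), we get $W_1(\WF,\mu)\le2\rho_\alpha(P^*)/(1-2\alpha)$. Adding $W_1(\mu,P^*)\le\rho_\alpha(P^*)$ proves \eqref{eq:tv}.
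\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
All our examples lie on a line, which we identify with $\R$. Consider first a law with masses $w\ge1/2$ and $1-w$ at two points a distance $L$ apart. Under trimming, the largest possible gain of the heavier atom is $\min\{1-w,\beta w\}$. The lighter atom gains at most $\beta(1-w)$, which is no larger. The resilience of this law is therefore
\begin{equation}\label{eq:twopoint}
L\min\{1-w,\beta w\}.
\end{equation}

\emph{Parts (i) and (iii).} For $L>0$ and $M>1$, let
\[
\tP=\alpha(1-\alpha)\delta_{-L}+(1-\alpha)^2\delta_0+\alpha(1-\alpha)\delta_1+\alpha^2\delta_M.
\]
Its trimmings are the probability vectors $(q_{-L},q_0,q_1,q_M)$ bounded by $(\alpha,1-\alpha,\alpha,\alpha^2/(1-\alpha))$. They form a polytope that does not depend on $L$ or $M$. For $p\ge1$, the function $W_p^p(\tP,\cdot)$ is convex. A vertex that is strictly better than all other vertices is thus the unique maximizer.

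Fix $L$ and let $M\to\infty$. Then $M^{-p}W_p^p(\tP,Q)\to|q_M-\alpha^2|$. Since $q_M<2\alpha^2$, this limit is smaller than $\alpha^2$ unless $q_M=0$. For large $M$ we therefore need to compare only the vertices with $q_M=0$. These are
\[
Q_1=\alpha\delta_{-L}+(1-\alpha)\delta_0,\quad Q_2=(1-\alpha)\delta_0+\alpha\delta_1,\quad Q_3=\alpha\delta_{-L}+(1-2\alpha)\delta_0+\alpha\delta_1.
\]

Let $p=1$. Integrating the difference of distribution functions shows that $W_1(\tP,Q_j)-\alpha^2(M-1)$ equals
\[
\alpha^2L+\alpha,\qquad\alpha(1-\alpha)L,\qquad\alpha^2L
\]
for $j=1,2,3$ respectively. So $\WF=Q_1$ whenever $L<1/(1-2\alpha)$ and $M$ is large.

Take $P^*=Q_2$. Then $\tP\ge(1-\alpha)P^*$, and $\rho_\alpha(P^*)=\alpha$ by \eqref{eq:twopoint}. The error is $\alpha(L+1)$, which tends to $\alpha(2-2\alpha)/(1-2\alpha)$ as $L\uparrow1/(1-2\alpha)$. Hence \eqref{eq:huber} is sharp.

Next take $P^*=(1-\alpha)Q_2+\alpha\delta_1$, so that $\|\tP-P^*\|_{\mathrm{TV}}\le\alpha$. If $(1-\alpha)^2\ge1/2$, then $\rho_\alpha(P^*)=\alpha(1-\alpha)$ by \eqref{eq:twopoint}. The error is
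\[
\alpha L+\alpha(2-\alpha)\ \longrightarrow\ \alpha(1-\alpha)\frac{3-2\alpha}{1-2\alpha}.
\]
This proves (i).

Let $p>1$. Then $W_p^p(\tP,Q_1)\ge\alpha^2M^p$. For $j=2,3$, sending the atom at $M$ to $1$ gives $W_p^p(\tP,Q_j)\le\alpha^2(M-1)^p+(L+1)^p$. Since $M^p-(M-1)^p\to\infty$, the maximizer is $Q_1$ for every $L$, once $M$ is large. Its distance $\alpha(L+1)$ from $P^*=Q_2$ is unbounded. This proves (iii).

\emph{Part (ii).} Let $P_\pm=(1-2\alpha)\delta_0+2\alpha\delta_{\pm L}$, with $L$ chosen so that $\rho_\alpha(P_\pm)=\rho$. Both laws are within total variation $\alpha$ of their average, and $W_1(P_+,P_-)=4\alpha L$. Hence $\mathcal R_\infty(\alpha,\rho)\ge2\alpha L$. By \eqref{eq:twopoint},
\[
\frac{\mathcal R_\infty(\alpha,\rho)}{\rho}\ge
\begin{cases}
\dfrac{2-2\alpha}{1-2\alpha},&\alpha\le1/4,\\[2ex]
\max\left\{\dfrac{1-\alpha}{\alpha},\dfrac{2\alpha}{1-2\alpha}\right\},&\alpha\ge1/4.
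\end{cases}
\]
Divide $(3-2\alpha)/(1-2\alpha)$ by the right side. For $\alpha\le1/4$ the quotient is $(3-2\alpha)/(2-2\alpha)\le5/3$. For $1/4\le\alpha\le1/3$, the numerator is at most $7$ and the denominator is at least $2$. For $\alpha\ge1/3$ the quotient is at most $(3-2\alpha)/(2\alpha)\le7/2$.
\end{proof}

\subsubsection{Empirical Setting}

From now on write
\[
m=\alpha n,\qquad k=n-2m\ge1,\qquad\gamma=k/n=1-2\alpha.
\]
Let $y_i=\tx_i$ for $i\in I$ and $y_i=x_i$ otherwise, so that $\sum_{i=1}^n\mathsf d(y_i,x_i)\le n\eta$. Let $Q_I$ be the empirical measure of $(\tx_i)_{i\in I}$.

\begin{proof}[Proof of Theorem \ref{thm:emp}]
The measure $Q_I$ is a trimming of both $\tP_n$ and $P_n'=n^{-1}\sum_i\delta_{y_i}$. Also $W_1(P_n',P_n)\le\eta$. Lemma \ref{lem:basic}(a), applied to $P_n'$ and $P^*$, gives $\mu\in\Trim(P^*)$ with
\begin{equation}\label{eq:bridge}
W_1(Q_I,\mu)\le\frac{W_1(P_n,P^*)+\eta}{1-\alpha},\qquad W_1(\mu,P^*)\le\rho_\alpha(P^*).
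\end{equation}
For $\alpha=0$, this holds with $\mu=P^*$. By \eqref{eq:oracle} with $Q=Q_I$ and Lemma \ref{lem:basic}(b),
\[
W_1(\WF,\mu)\le\frac{2\rho_\alpha(P^*)+W_1(Q_I,\mu)}{1-2\alpha}.
\]
Combine this with \eqref{eq:bridge} and the triangle inequality.
\end{proof}

For the sampling term we use three known facts.
\begin{enumerate}
\item[(F1)] If $d\ge3$ and $X\sim P$ on $\R^d$, then $\E W_1(P_n,P)\lesssim(\E\|X\|^2)^{1/2}n^{-1/d}$, with a constant free of $d$ \citep[Theorem 3.1 with $p=1$, $q=2$]{Lei}.
\item[(F2)] If $d\le2$ and $P$ is any law on $[0,1]^d$, then $\E W_1(P_N,P)\lesssim a_d(N)$, where $a_d(N)=N^{-1/2}(\log eN)^{(d-1)/2}$.
\item[(F3)] If $d\le2$, the empirical measures of two independent samples of $N$ uniform points in $[0,1]^d$ are at expected $W_1$ distance $\gtrsim a_d(N)$.
\end{enumerate}
For $d=2$, (F2) is proved by \citet{BL} and (F3) by \citet{AKT}. For $d=1$, (F2) follows by integrating the standard deviation of the empirical distribution function, and (F3) by comparing sample means.

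\begin{lem}[Sampling Error]\label{lem:sampling}
Every $P\in\Gcov$ satisfies $\E W_1(P_n,P)\lesssim\sigma r_{n,d}$.
\end{lem}

\begin{proof}
Center $P$. For $d\ge3$, use (F1). For $d\le2$ we combine the shell decomposition of \citet{FG} with Cauchy--Schwarz, which \citet{Tran} also uses at the critical moment on the line.

Rescale so that $\E\|X\|^2\le1$. Let $B_0=\{\|x\|\le1\}$ and $B_l=\{2^{l-1}<\|x\|\le2^l\}$ for $l\ge1$. Let $p_l=P(B_l)$, and let $N_l$ count the sample points in $B_l$. In the dual formula we may assume $f(0)=0$, so that $|f|\le2^l$ on $B_l$. Given $N_l$, the points in $B_l$ are independent with law $P(\cdot\mid B_l)$. By (F2), with $0\cdot a_d(0)=0$,
\[
\E\sup_f\int_{B_l}f\,d(P_n-P)\lesssim2^l\left(\frac{\E[N_la_d(N_l)]}{n}+\E\Big|\frac{N_l}n-p_l\Big|\right)\lesssim2^l\sqrt{p_l}\,a_d(n).
\]
Let $L=\lceil\log_4n\rceil$. Since $\sum_l4^lp_l\le5$, Cauchy--Schwarz bounds the sum over $l\le L$ by a constant times $\sqrt{L+1}\,a_d(n)\asymp r_{n,d}$. The remaining shells contribute at most $2\E[\|X\|\mathbf 1\{\|X\|>2^L\}]\le2/\sqrt n$.
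\end{proof}

\begin{lem}[Lower Bound without Contamination]\label{lem:clean}
We have $\mathcal R_n(0,0,\sigma)\gtrsim\sigma r_{n,d}$.
\end{lem}

\begin{proof}
We use the standard device of a prior with more independent components than there are observations. Let $N\ge2n$. Let $\xi_1,\dots,\xi_N$ be independent random probability measures such that $P=N^{-1}\sum_j\xi_j$ always lies in $\Gcov$. Let $P'=N^{-1}\sum_j\xi_j'$ be an independent copy. We claim that
\begin{equation}\label{eq:unseen}
\mathcal R_n(0,0,\sigma)\ge\tfrac14\E W_1(P,P').
\end{equation}

Generate each observation by choosing a uniform label $j\in[N]$ and then sampling from $\xi_j$. Let $U$ be the set of unused labels. Form $P''$ from $P$ by replacing $\xi_j$ with $\xi_j'$ for each $j\in U$. The pairs $(P_n,P)$ and $(P_n,P'')$ have the same law. So every estimator $T$ satisfies
\[
2\,\E W_1(T(P_n),P)\ge\E W_1(P,P'')=\E\Big\|\frac1N\sum_j\mathbf 1\{j\in U\}(\xi_j-\xi_j')\Big\|_{\mathrm{KR}}.
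\]
The set $U$ is independent of $(\xi,\xi')$ and contains each label with probability $(1-1/N)^n\ge1/2$. Jensen's inequality with respect to $U$ proves \eqref{eq:unseen}.

\emph{The case $d\ge3$.} Take $N=2n$. Let $\xi_j$ be uniform on the $d$ points $\sigma\sqrt d\,V_j^{1/d}O_je_l$, $l\in[d]$. Here $V_j$ is uniform on $[0,1]$ and $O_j$ is an independent Haar orthogonal matrix. The second moment matrix of $\xi_j$ is $\sigma^2V_j^{2/d}I$, so $P\in\Gcov$.

Each atom of $P$ is uniformly distributed in the ball of radius $\sigma\sqrt d$. Given $P'$, it lies within $t\sigma\sqrt d$ of the support of $P'$ with probability at most $Ndt^d$. Taking $t=(2Nd)^{-1/d}$ gives
\[
\E W_1(P,P')\ge\tfrac12\sigma\sqrt d\,(4nd)^{-1/d}\gtrsim\sigma r_{n,d}.
\]

\emph{The case $d\le2$.} Take $N=4^L$ with $2n\le N<8n$. For $1\le l\le L$, put
\[
s_l=\frac{2^l\sigma}{\sqrt{26L}},\qquad C_l=s_l\big([4,5]\times[0,1]^{d-1}\big).
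\]
For each $l$, let $4^{L-l}$ of the $\xi_j$ be point masses at uniform points of $C_l$. Let all other $\xi_j$ equal $\delta_0$. Then $\int\|x\|^2dP\le\sum_l4^{-l}\cdot26s_l^2=\sigma^2$, so $P\in\Gcov$.

Let $P^{(l)}$ and $P'^{(l)}$ be the normalized restrictions to $C_l$. Choose an optimal $1$-Lipschitz potential for this pair that vanishes at the center of $C_l$. It is bounded by $s_l$ in absolute value on $C_l$. For $l<l'$, the distance between $C_l$ and $C_{l'}$ is at least $4s_{l'}-5s_l\ge s_l+s_{l'}$. The potentials therefore define a $1$-Lipschitz function on $\bigcup_lC_l$, which extends to $\R^d$. The masses of $P$ and $P'$ at the origin cancel. By (F3),
\[
\E W_1(P,P')\ge\sum_{l=1}^L4^{-l}\,\E W_1(P^{(l)},P'^{(l)})
\gtrsim\frac{\sigma}{2^L\sqrt L}\sum_{l=1}^L(L-l+1)^{(d-1)/2}
\gtrsim\frac{\sigma L^{d/2}}{\sqrt N}.
\]
This has order $\sigma r_{n,d}$.
\end{proof}

\begin{lem}[Lower Bound near the Breakdown Point]\label{lem:breakdown}
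If $\gamma\le1/8$, then
\[
\mathcal R_n(\alpha,0,\sigma)\gtrsim\frac{\sigma}{\sqrt\gamma}+\frac{\sigma\sqrt{d/n}}{\gamma}.
\]
\end{lem}

\begin{proof}
As in \citet{PN}, the adversary plants a second parameter drawn from the posterior. Let $\theta\in\R^d$ have a prior distribution, and let
\[
P_\theta=(1-\gamma)\delta_\theta+\gamma H_\theta\in\Gcov,\qquad H_\theta(\{\theta\})=0.
\]
Given $\theta$, let $Y_1,Y_2,\dots$ be independent with law $H_\theta$. Generate the sample from $n$ Bernoulli$(\gamma)$ labels, independent of each other and of everything else. The $j$th point with label $1$ is $Y_j$, and every point with label $0$ is $\theta$.

The number $Z$ of labels equal to $1$ is binomial with integer mean $k$. So $k$ is a median of $Z$ \citep{KB}. Markov's inequality gives $\Pr(Z>n-m)\le2\gamma\le1/4$. The event $\mathcal E=\{k\le Z\le n-m\}$ thus has probability at least $1/4$.

Let $\theta'$ be a fresh draw from the conditional law of $\theta$ given $Y_1,\dots,Y_k$. On $\mathcal E$, the adversary keeps $Y_1,\dots,Y_k$ and $m$ copies of $\theta$, and replaces the other $m$ points by $\theta'$. Off $\mathcal E$ it does nothing. On $\mathcal E$ the observed measure is
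\[
\frac1n\Big(m\delta_\theta+m\delta_{\theta'}+\sum_{j=1}^k\delta_{Y_j}\Big).
\]
This is symmetric in $\theta$ and $\theta'$, which are exchangeable given $Y_1,\dots,Y_k$. The event $\mathcal E$ is independent of these variables. Hence, given $\mathcal E$, an estimator has the same expected distance to $P_\theta$ as to $P_{\theta'}$. The triangle inequality yields
\begin{equation}\label{eq:posterior}
\mathcal R_n(\alpha,0,\sigma)\ge\tfrac18\E W_1(P_\theta,P_{\theta'}).
\end{equation}
We apply this twice, bounding $W_1$ below by the distance between the means.

First let $\theta$ be uniform on $\{\pm\sigma\gamma^{-1/2}e_1\}$ and let $H_\theta=\delta_0$. Then $P_\theta$ has mean $(1-\gamma)\theta$ and covariance $(1-\gamma)\sigma^2e_1e_1^\top$. The variables $\theta$ and $\theta'$ are independent. So $\E W_1(P_\theta,P_{\theta'})\ge(1-\gamma)\sigma/\sqrt\gamma$.

Second, let $H_\theta=N(\theta,\sigma^2I/\gamma)$ and $\theta\sim N(0,vI)$, where $v=\sigma^2/(\gamma k)$. Then $P_\theta$ has mean $\theta$ and covariance $\sigma^2I$. The posterior given $Y_1,\dots,Y_k$ is Gaussian with covariance $vI/2$, so $\theta-\theta'\sim N(0,vI)$. Therefore $\E W_1(P_\theta,P_{\theta'})\gtrsim\sqrt{vd}=\sigma\sqrt{d/n}/\gamma$.
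\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The bound for WF follows from Theorem \ref{thm:emp}, Lemma \ref{lem:basic}(c) and Lemma \ref{lem:sampling}. The bound $\mathcal R_n\lesssim\Psi$ is part of Theorem \ref{thm:alg}, which is proved below. It remains to show that $\mathcal R_n$ dominates each term of $\Psi$.

\emph{The term $\sigma r_{n,d}$.} The adversary may leave the sample unchanged, so Lemma \ref{lem:clean} applies.

\emph{The term $\sigma\sqrt{d\alpha}$.} Assume $\alpha>0$. Let $P_0=\delta_0$ and $P_1=(1-\alpha/2)\delta_0+(\alpha/2)H$, where $H$ is uniform on the centered sphere of radius $\sigma\sqrt{2d/\alpha}$. Both laws lie in $\Gcov$, and $W_1(P_0,P_1)=\sigma\sqrt{d\alpha/2}$. By Markov's inequality, a sample from $P_1$ has at most $m$ nonzero points with probability at least $1/2$. The adversary can then produce $\tP_n=\delta_0$, which is also what is observed under $P_0$. The risks at $P_0$ and $P_1$ thus sum to at least $W_1(P_0,P_1)/2$.

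\emph{The third and fourth terms.} For $\gamma\le1/8$, use Lemma \ref{lem:breakdown}. For $\gamma>1/8$, they are at most constant multiples of $\sigma\sqrt{d\alpha}$ and $\sigma r_{n,d}$ respectively.

\emph{The term $\eta/\gamma$.} Let $u=(\eta/\gamma)e_1$ and $P^*=\delta_{\pm u}$. The adversary moves $k$ points to the origin, at total cost $k\|u\|=n\eta$. It replaces $m$ other points by $\mp u$. The observed measure is the same for both signs, so one of the two risks is at least $\|u\|$.
\end{proof}

\subsection{Convergence of the Algorithm}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Let $s=\lceil4\log n\rceil$. The median and the distances from all observations to all candidates cost $O(nd(s+1))$. The comparisons cost $O(n(s+1)^2)$, and the final selection costs $O(nd)$. This gives the operation count.

The algorithm commutes with translations, so we may assume that $P^*$ has mean zero. We keep the notation $m$, $k$, $\gamma$, $y_i$ and $Q_I$.

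\emph{Step 1: some candidate is near the origin.} Put $A=n^{-1}\sum_i\|y_i\|$, so that $\E A\le\sigma\sqrt d+\eta$. Let $z_0$ be the coordinatewise median. In each coordinate $l$, at least $n/2>m$ observations lie weakly on either side of $z_{0l}$. So some $i\in I$ has $|y_{il}|\ge|z_{0l}|$. It follows that $\|z_0\|^2\le\sum_i\|y_i\|^2\le(nA)^2$.

At most $n/4$ indices have $\|y_i\|>4A$, and $|I|>n/2$. Given the data, each random candidate therefore has norm at most $4A$ with probability at least $1/4$. Since $(3/4)^s\le1/n$,
\begin{equation}\label{eq:candidate}
\E\min_{c\in\mathcal C}\|c\|\le\big(4+n(3/4)^s\big)\E A\le5(\sigma\sqrt d+\eta).
\end{equation}

\emph{Step 2: a winner is not much worse than its opponent.} Put $\tau=\sigma/\sqrt\gamma$ and
\[
h=\tau+\frac2k\sup_{\|v\|=1}\sum_{i=1}^n(\langle v,y_i\rangle-\tau)_+.
\]
We claim that
\begin{equation}\label{eq:beats}
u\text{ beats }w\quad\Longrightarrow\quad\|u\|\le\|w\|+2h.
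\end{equation}
We may assume that $t=(\|u\|-\|w\|)/2$ exceeds $\tau$. At least $n/2-m=k/2$ indices $i\in I$ satisfy $\|y_i-u\|\le\|y_i-w\|$. With $v=(u-w)/\|u-w\|$, each of them has
\[
\langle v,y_i\rangle\ge\frac{\|u\|^2-\|w\|^2}{2\|u-w\|}\ge t.
\]
Hence $h\ge\tau+(t-\tau)=t$, which is \eqref{eq:beats}.

\emph{Step 3: the size of $h$.} Replacing $y_i$ by $x_i$ changes the supremum in $h$ by at most $n\eta$. Since $(a-\tau)_+\le a^2/(4\tau)$, every unit vector $v$ has $\E(\langle v,x_i\rangle-\tau)_+\le\sigma^2/(4\tau)$. The map $a\mapsto(a-\tau)_+$ is $1$-Lipschitz and vanishes at $0$. Let $\epsilon_i$ be independent random signs. The symmetrization and contraction inequalities \citep[Lemma 6.3 and Theorem 4.12]{LT} give
\[
\E\sup_{\|v\|=1}\sum_i(\langle v,x_i\rangle-\tau)_+
\le\frac{n\sigma^2}{4\tau}+4\,\E\Big\|\sum_i\epsilon_ix_i\Big\|
\le\frac{n\sigma^2}{4\tau}+4\sigma\sqrt{dn}.
\]
Therefore
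\begin{equation}\label{eq:h}
\E h\lesssim\frac{\sigma}{\sqrt\gamma}+\frac{\sigma\sqrt{d/n}+\eta}{\gamma}.
\end{equation}

\emph{Step 4: the anchor.} We use the classical argument of \citet{Landau}. Every candidate beats itself, and in any pair at least one beats the other. Fix $c\in\mathcal C$. We claim that $z$ beats some candidate that beats $c$.

Suppose not. Then $c$ beats every candidate that $z$ beats. Moreover $c$ beats $c$, whereas $z$ does not. This contradicts the choice of $z$. Applying \eqref{eq:beats} twice, we conclude that
\begin{equation}\label{eq:anchor}
\|z\|\le\min_{c\in\mathcal C}\|c\|+4h.
\end{equation}

\emph{Step 5: the retained sample.} Let $S$ index the retained observations. The sets $S\setminus I$ and $I\setminus S$ have the same size, which is at most $m$. Match them arbitrarily. If $i\in S\setminus I$ and $j\in I\setminus S$, then $\|\tx_i-z\|\le\|y_j-z\|$, and so $\|\tx_i-\tx_j\|\le2\|y_j-z\|$. Using $n-m>n/2$ and Cauchy--Schwarz,
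\[
W_1(\AF,Q_I)\le\frac4n\sum_{j\in I\setminus S}\|y_j-z\|
\le4\left(\alpha\|z\|+\eta+\Big(\frac\alpha n\sum_{j=1}^n\|x_j\|^2\Big)^{1/2}\right).
\]
By \eqref{eq:bridge}, Lemma \ref{lem:basic}(c) and Lemma \ref{lem:sampling}, we have $\E W_1(Q_I,P^*)\lesssim\sigma r_{n,d}+\sigma\sqrt{d\alpha}+\eta$. Together with \eqref{eq:candidate}, \eqref{eq:h} and \eqref{eq:anchor}, this gives
\[
\E W_1(\AF,P^*)\lesssim\sigma r_{n,d}+\sigma\sqrt{d\alpha}+\eta
+\alpha\left(\sigma\sqrt d+\frac\sigma{\sqrt\gamma}+\frac{\sigma\sqrt{d/n}+\eta}{\gamma}\right)\lesssim\Psi.
\]

The last assertion of the theorem follows from \eqref{eq:oracle} with $Q=\AF$ and $\mu=P^*$, together with Lemma \ref{lem:basic}(c).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ajtai et~al.(1984)]{AKT}
Ajtai, M., Koml\'os, J. and Tusn\'ady, G. (1984). On optimal matchings. \emph{Combinatorica} \textbf{4}, 259--264.

\bibitem[\'Alvarez-Esteban et~al.(2008)]{ABCM}
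\'Alvarez-Esteban, P.~C., del Barrio, E., Cuesta-Albertos, J.~A. and Matr\'an, C. (2008). Trimmed comparison of distributions. \emph{J. Amer. Statist. Assoc.} \textbf{103}, 697--704.

\bibitem[Bobkov and Ledoux(2021)]{BL}
Bobkov, S.~G. and Ledoux, M. (2021). A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.} \textbf{31}, 2567--2584.

\bibitem[Chen et~al.(2025)]{CSS}
Chen, H., Sridharan, D.~N. and Steurer, D. (2025). Outlier-robust mean estimation near the breakdown point via sum-of-squares. In \emph{SODA}, 3277--3309.

\bibitem[Donoho and Liu(1988)]{DL}
Donoho, D.~L. and Liu, R.~C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} \textbf{16}, 552--586.

\bibitem[Fournier and Guillin(2015)]{FG}
Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} \textbf{162}, 707--738.

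\bibitem[Huber(1964)]{Huber}
Huber, P.~J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} \textbf{35}, 73--101.

\bibitem[Kaas and Buhrman(1980)]{KB}
Kaas, R. and Buhrman, J.~M. (1980). Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica} \textbf{34}, 13--18.

\bibitem[Lai et~al.(2016)]{LRV}
Lai, K.~A., Rao, A.~B. and Vempala, S. (2016). Agnostic estimation of mean and covariance. In \emph{FOCS}, 665--674.

\bibitem[Landau(1953)]{Landau}
Landau, H.~G. (1953). On dominance relations and the structure of animal societies: III. \emph{Bull. Math. Biophys.} \textbf{15}, 143--148.

\bibitem[Ledoux and Talagrand(1991)]{LT}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Lei(2020)]{Lei}
Lei, J. (2020). Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. \emph{Bernoulli} \textbf{26}, 767--798.

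\bibitem[Lugosi and Mendelson(2019)]{LM}
Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} \textbf{47}, 783--794.

\bibitem[Nietert et~al.(2023)]{NCG}
Nietert, S., Cummings, R. and Goldfeld, Z. (2023). Robust estimation under the Wasserstein distance. arXiv:2302.01237.

\bibitem[Nietert et~al.(2024)]{NGS}
Nietert, S., Goldfeld, Z. and Shafiee, S. (2024). Robust distribution learning with local and global adversarial corruptions. In \emph{COLT}. arXiv:2406.06509.

\bibitem[Peng and Neykov(2026)]{PN}
Peng, T. and Neykov, M. (2026). Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283.

\bibitem[Pittas and Pensia(2024)]{PP}
Pittas, T. and Pensia, A. (2024). Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. arXiv:2410.17230.

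\bibitem[Steinhardt et~al.(2018)]{SCV}
Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. In \emph{ITCS}, 45:1--45:21.

\bibitem[Tran(2026)]{Tran}
Tran, B.~T. (2026). Minimax rates for estimating powered sliced Wasserstein functionals. arXiv:2610.12740.

\bibitem[Xu et~al.(2026)]{XCH}
Xu, Y., Chen, Z. and Huang, J. (2026). Wasserstein Filtering: a sample selection method for robust distribution learning. arXiv:2608.13418.

\bibitem[Zhu et~al.(2022)]{ZJS}
Zhu, B., Jiao, J. and Steinhardt, J. (2022). Generalized resilience and robust statistics. \emph{Ann. Statist.} \textbf{50}, 2256--2283.

\end{thebibliography}

\end{document}
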